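# Inferring the Simplest DFA When It Is Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deterministic Finite Automaton (DFA) can be inferred from positive examples by fixing a number of states $n$ and asking for an inclusion-minimal language that contains the examples. The examples identify the target once this solution is unique. Existing methods call a SAT solver whether it is unique or not.

We ask whether uniqueness makes inference easy. Let $N$ be the size of the input. Over a fixed alphabet, we compute a unique solution in quasi-polynomial time, and in polynomial time if $N\le 2^{n^{1/4}}$. A polynomial algorithm for all $N$ would refute the randomized Exponential Time Hypothesis. Over arbitrary alphabets the problem is NP-hard under randomized reductions for $n=3$, but takes time $N^{O(\log\log N)}$ if the solution leaves one state unused. We also characterize the DFAs with polynomial characteristic positive examples, and show that checking uniqueness is coNP-complete over two symbols.

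**Keywords:** Grammatical Inference, Positive Examples, Characteristic Samples, DFA, Uniqueness, Quasi-Polynomial Time.

## 1. Introduction

Regular languages cannot be identified in the limit from positive examples (Gold, 1967). Avellaneda and Petrenko (2019) avoid this obstacle by bounding the number of states by $n$ and seeking a *simplest $n$-conjecture*, that is, a DFA whose language is minimal for inclusion among those containing the examples. They prove that, with enough examples, the target becomes the only simplest conjecture. Such examples are called characteristic, as in the work of Angluin (1982) on reversible languages.

Their algorithm and its symbolic variant by Roy et al. (2023) call a SAT solver repeatedly. Bordais and Neider (2025) reduce the number of calls to a polynomial by minimizing the number of short accepted strings, and prove this minimization NP-hard. None of these methods has a better guarantee when the solution is unique. We ask whether the solver is needed in this case, which is the case on which identification in the limit rests. To our knowledge, the question has not been studied.

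Uniqueness alone does not usually help with a search problem (Valiant and Vazirani, 1986). Here it has one immediate consequence: every string of the solution shorter than $n$ is a prefix of an example. The algorithm of Trakhtenbrot and Barzdin (1973) therefore recovers solutions with at most $n/2$ states. Larger solutions depend on longer strings, which need not appear in the examples.

Table 1 summarizes our answer for all solutions with up to $n$ states. The algorithms test a long string by folding it into a small automaton and running the examples through the result. The cost depends on the number of cycles in the folded automaton. Our main lemma shows that a solution with many cycles is unique only if there are many examples, so the input size compensates for the search.

**Table 1:** Time to compute a unique simplest $n$-conjecture $\mathcal A$ from an input of size $N$.

| Case | Any $N$ | $N\le 2^{n^{1/4}}$ |
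|---|---|---|
| Fixed alphabet | $2^{O(\log^3N)}$; conditionally not $N^{o(\log\log N)}$ | polynomial |
| Any alphabet, $\lvert\mathcal A\rvert<n$ | $N^{O(\log\log N)}$ | polynomial |
| Any alphabet, $\lvert\mathcal A\rvert\le n$ | NP-hard under randomized reductions | $N^{O(\lvert\Sigma\rvert)}$ |

Section 2 fixes the notation. Section 3 gives the algorithms. Section 4 bounds the size of characteristic examples and derives the running times. Section 5 proves the lower bounds, Section 6 treats the problem of checking uniqueness, and Section 7 concludes.

## 2. Definitions

Like Avellaneda and Petrenko, we work with prefix-closed languages. A DFA $\mathcal A=(Q,\Sigma,\delta,q_0)$ has a partial transition function, and all its states are accepting. We write $L_q$ for the set of strings readable from $q$, $L(\mathcal A)=L_{q_0}$, $|\mathcal A|=|Q|$ and $k=|\Sigma|$. The symbol $\top$ denotes a state with a loop on every symbol.

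The input is a finite nonempty set $S\subseteq\Sigma^*$ and an integer $n\ge2$. Its size is $N=|\mathrm{Pref}(S)|+n+k$, where $\mathrm{Pref}(S)$ is the set of prefixes of strings of $S$. Logarithms are binary.

**Definition 1** *An $n$-conjecture for $S$ is a DFA with at most $n$ states that accepts $S$. It is* simplest *if it is a minimal DFA and no $n$-conjecture has a strictly smaller language. The set $S$ is* $n$-characteristic *for $\mathcal A$ if $\mathcal A$ is the only simplest $n$-conjecture, up to isomorphism.*

The characteristic positive examples of Avellaneda and Petrenko are the case $n=|\mathcal A|$. In a finite partial order, a unique minimal element is a least element. So $S$ is $n$-characteristic for a minimal DFA $\mathcal A$ with $|\mathcal A|\le n$ exactly when

$$S\subseteq L(\mathcal B)\iff L(\mathcal A)\subseteq L(\mathcal B)\qquad\text{for every }\mathcal B\text{ with }|\mathcal B|\le n.\tag{1}$$

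We use two standard facts about DFAs with at most $n$ states. Inequivalent states of one DFA are distinguished by a string of length at most $n$. If $L(\mathcal A)\not\subseteq L(\mathcal B)$, then $L(\mathcal A)\setminus L(\mathcal B)$ contains a string of length at most $n^2$.

A *component* is a strongly connected component. It is *trivial* if it contains no transition, a *cycle* if each of its states has exactly one transition staying inside it, and *branching* otherwise.

**Definition 2** *The* cycle depth *$d(q)$ is $\infty$ if $q$ reaches a branching component. Otherwise it is the largest number of cycles met by a path from $q$. We let $s(q)$ be the number of strings whose run from $q$ repeats no state, and put $d(\mathcal A)=d(q_0)$ and $s(\mathcal A)=s(q_0)$.*

If $d(q)$ is finite, every run from $q$ is a run without repeated states into which full laps of cycles have been inserted. This gives the familiar growth estimates (see Szilard et al., 1992):

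$$|L_q\cap\Sigma^{\le m}|\le s(q)(m+1)^{d(q)},\qquad |L_q\cap\Sigma^{\le m}|=\Theta(m^{d(q)})\ \text{ as }m\to\infty.\tag{2}$$

## 3. Inference without SAT Solving

Throughout Sections 3 and 4, $S$ is $n$-characteristic for $\mathcal A$, and $L=L(\mathcal A)$. Section 3.1 gives a test for strings outside $L$. Section 3.2 applies it when a spare state is available, and Section 3.3 when there is none.

### 3.1. Excluded strings

**Lemma 3** *Every factor of length at most $n$ of a string of $L$ is a factor of a string of $S$. There are at most $N^2$ such factors, so $|L\cap\Sigma^{\le jn}|\le N^{2j}$ for every $j\ge1$.*

**Proof** The strings avoiding a nonempty factor $z$ are accepted by a DFA with $|z|$ states (Knuth et al., 1977). Apply (1) to this DFA. A factor is determined by its length and a prefix of $S$ at which it ends, which gives the count. ■

The *trace* of $w\in L$ is the subautomaton formed by the states and transitions on its run. A *return* is a step of the run that uses a transition for the first time and reaches a state already visited. A trace with $v$ states and $e$ transitions has $e-v+1$ returns.

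A *folding* of $w$ is a DFA that accepts $w$ and equals its own trace of $w$. It is determined by the positions of its returns and the earlier positions to which they lead. So $w$ has at most $(|w|+1)^{2r}$ foldings with at most $r$ returns.

Suppose that the symbol $a$ is undefined in the state that $w$ reaches in a folding $G$. Let $\mathcal B(G,a)$ be obtained by leaving this transition undefined and sending all other undefined transitions to a new state $\top$.

**Definition 4** *Fix an integer $r$. The string $wa$ is* excluded *if $\mathcal B(G,a)$ accepts $S$ for some such folding $G$ of $w$ with fewer than $n$ states and at most $r$ returns.*

**Lemma 5** *No excluded string is in $L$. Conversely, if $w\in L$, $wa\notin L$, and the trace of $w$ has fewer than $n$ states and at most $r$ returns, then $wa$ is excluded.*

**Proof** The DFA $\mathcal B(G,a)$ has at most $n$ states and rejects $wa$, so the first claim follows from (1). For the second, take the trace of $w$ as $G$. A string of $L$ follows its run in $\mathcal A$ until it ends or enters $\top$. It cannot meet the undefined transition, which is also undefined in $\mathcal A$. Hence $\mathcal B(G,a)$ accepts $L$, and so $S$. ■

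**Example 1** *Let $S=\{ababab\}$ and $n=3$. The unique simplest conjecture accepts $\mathrm{Pref}((ab)^*)$. The folding of $aba$ without returns has four states and is too large. Another folding is a cycle with two states. Adding $\top$ to it gives a 3-conjecture that rejects $abaa$, so this string is excluded for $r=1$.*

### 3.2. Inference with a spare state

Let $P$ be the set of concatenations of two factors of strings of $S$, each of length at most $n$. By Lemma 3, $P$ contains $L\cap\Sigma^{\le2n}$ and $|P|\le N^4$. Algorithm 1 filters $P$ and then applies the construction of Trakhtenbrot and Barzdin.

**Algorithm 1:** Inference with a spare state

```
Input: S, n and a bound r on the number of returns
1  K ← the strings of P that have no excluded prefix
2  foreach u ∈ K with |u| ≤ n do row(u) ← {v : |v| ≤ n, uv ∈ K}
3  return the DFA with initial state row(ε) and a transition
     row(u) –a→ row(ua) for each ua ∈ K with |u| < n
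     (fail if this is not deterministic)
```

**Theorem 6** *Algorithm 1 runs in time $N^{O(1)}n^{O(r)}$. It returns $\mathcal A$ if the trace of every string of $L$ shorter than $2n$ has fewer than $n$ states and at most $r$ returns.*

**Proof** Each exclusion test examines at most $(2n)^{2r}$ foldings. Apply Lemma 5 to the shortest rejected prefix of each string of $P\setminus L$. This gives $K=L\cap\Sigma^{\le2n}$. Two strings therefore have the same row exactly when they reach the same state of $\mathcal A$. Every state is reached by a string shorter than $n$, so all transitions are recovered. ■

### 3.3. Inference when all states are used

We now assume that $d(\mathcal A)\le r$. Every trace then has at most $r$ returns, since it has at most one in each cycle.

**Lemma 7** *If $d(\mathcal A)$ is finite, no two states $t,q$ of one component satisfy $L_t\subsetneq L_q$.*

**Proof** Suppose that $L_t\subseteq L_q$, where $q=\delta(t,x)$ and both states lie on a cycle of length $c$. Taking residuals by $x$ repeatedly shows that all states $t_j=\delta(t,x^j)$ are defined and that $L_{t_j}\subseteq L_{t_{j+1}}$. By (2), $d(t_j)\ge d(t)$. Leaving the cycle lowers the depth, so every $t_j$ is on the cycle. Hence $t_c=t$, and $L_q\subseteq L_t$. ■

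Algorithm 1 succeeds unless some $h\in L$ shorter than $2n$ visits $n$ states. In that case, the run of $h$ orders the components as $C_1,\dots,C_m$, and every transition stays in its component or leads to a later one. There are at most $r$ cycles.

The *skeleton* consists of the trace of $h$ and all transitions inside components. It adds at most one transition per cycle to the trace. Let $u_p$ be the shortest string reaching $p$ in the skeleton. A state $p\in C_i$ is *full* if $u_p$ visits all of $C_1\cup\dots\cup C_i$. The skeleton enters each component at one state, so each component has at most one full state.

We say that a state $q$ *fits* $(p,a)$ if

$$v\notin L_q\iff u_pav\text{ is excluded}$$

for every $v$ of length at most $n^2$ whose proper prefixes are all in $L_q$.

**Algorithm 2:** Inference for cycle depth at most $r$

```
Input: S, n and a bound r on the cycle depth
1  record the result of Algorithm 1, if there is one
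2  foreach guess of h ∈ P, of the skeleton, and of all transitions
         leaving the full states whose next component is a cycle do
3    for i = m−1 down to 1 do
4      foreach p ∈ C_i and a ∈ Σ not covered by the guess do
5        if u_p a is excluded then leave δ(p,a) undefined
6        else if a state q of a later component fits (p,a) then δ(p,a) ← q
7        else δ(p,a) ← the only state of C_{i+1}
8    record the resulting DFA
9  return the recorded n-conjecture with the least language, minimized
```

A guess is abandoned if a step is impossible, if line 2 concerns more than $r$ full states, or if a test in line 6 involves more than $1+kN^2(n^2+1)^r$ strings.

**Theorem 8** *If $d(\mathcal A)\le r$, Algorithm 2 returns $\mathcal A$ in time $N^{O(1)}n^{O(kr)}$.*

**Proof** A guess consists of $h$, a folding, at most $r$ added transitions, and the transitions of at most $r$ full states. There are at most $N^4(2n)^{2r}(kn^2+1)^r(n+1)^{kr}$ guesses, and each takes time $N^{O(1)}n^{O(r)}$.

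By (1), it suffices to show that $\mathcal A$ is recorded. If line 1 does not record it, consider a correct guess. It determines all transitions leaving states of $C_m$. Assume that the transitions from components after $C_i$ are correct, and consider a pair $(p,a)$ in line 4. By (2) and Lemma 3, its tests stay within the permitted number of strings. The run of $u_p$ misses $C_m$, so line 5 is correct by Lemma 5. Suppose then that $t=\delta(p,a)$ is defined.

*Case 1: $p$ is not full, or $t\notin C_{i+1}$.* Every run beginning with $u_pa$ misses a state. By Lemma 5, $t$ fits. If $q\ne t$, a shortest string distinguishing $L_q$ from $L_t$ shows that $q$ does not fit. So line 6 selects $t$.

*Case 2: $p$ is full and $t\in C_{i+1}$.* This transition was not guessed, so $C_{i+1}=\{t\}$ is trivial. Lines 6 and 7 are correct provided that no state $q\neq t$ of a later component fits. Suppose that one does.

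First, $L_t\subseteq L_q$. Otherwise a shortest $v\in L_t\setminus L_q$ would give an excluded string $u_pav\in L$. Since $\mathcal A$ is minimal, the inclusion is strict. Let $vb$ be a shortest string of $L_q\setminus L_t$. Then $u_pavb$ is not excluded, so Lemma 5 implies that $u_pav$ visits all $n$ states.

The run of $v$ from $t$ thus passes through each of $C_{i+1},\dots,C_m$ in turn. The run of $v$ from $q$ starts in a later component and never moves back. After some prefix of $v$, the two runs are therefore in the same component. Their states $t',q'$ satisfy $L_{t'}\subsetneq L_{q'}$, contrary to Lemma 7. ■

## 4. Size of Characteristic Positive Examples

We now bound the parameter $r$ of both algorithms in terms of $N$.

### 4.1. Counting returns

**Lemma 9** *The trace of a string $w\in L$ with $|w|\le2n$ has at most $22\log N$ returns. If $d(\mathcal A)$ is finite, then $d(\mathcal A)\le22\log N$.*

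**Proof** Let $G_i$ be the components of the trace, with $v_i$ states and $e_i$ transitions. Consecutive components are joined by a single transition. So the number of returns is $r=\sum r_i$, where $r_i=e_i-v_i+1$.

Close the part of the run inside $G_i$ by a shortest path. This gives a closed walk $W_i$ using every transition of $G_i$, and $\sum|W_i|\le3n$. Let $\mu_i$ count the uses of each transition by $W_i$.

The undirected multigraph of $G_i$ has $2^{r_i}$ edge sets in which all degrees are even. Each decomposes into undirected cycles. Orienting these gives a circulation $g$ with values in $\{-1,0,1\}$ whose support is that edge set. The circulation $2\mu_i+g$ is positive on all of $G_i$. By Euler's theorem, it counts the transitions of a closed walk, whose length is at most $3|W_i|$.

Insert one such walk for each $i$ into the run of $w$. We obtain $2^r$ distinct runs, hence $2^r$ strings of $L$, of length at most $11n$. Lemma 3 gives $2^r\le N^{22}$.

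For the second claim, take a path without repeated states that meets $d(\mathcal A)$ cycles, and insert one lap of each. The resulting run is shorter than $2n$ and has $d(\mathcal A)$ returns. ■

### 4.2. Switches

Lemma 9 counts only short strings, and long cycles contribute few of them. We get a stronger bound from conjectures that follow many laps using few states per lap. The device is due to Robson (1989): a position in a string is recognized by a short nonperiodic factor together with a residue modulo a prime.

Put $\ell=\lceil\sqrt n\rceil$. A string of length $\ell$ is *irregular* if it has no period at most $\ell/2$. Two occurrences of an irregular string start more than $\ell/2$ positions apart. We also need Robson's observation:

$$\text{if }|y|=\ell-1\text{ and }a\ne b,\text{ then }ya\text{ or }yb\text{ is irregular.}\tag{3}$$

Indeed, suppose that they have periods $i,j\le\ell/2$. Then $y$ has both periods and $|y|\ge i+j-1$, so $y$ has period $\gcd(i,j)$ (Fine and Wilf, 1965). This gives $a=y[\ell-i]=y[\ell-j]=b$.

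A *switch* is a deterministic automaton in which each pair of a state and a symbol leads to a state or to a numbered exit. A string *takes exit $j$* if its run reaches that exit on its last symbol.

**Lemma 10** *Let $2\le J\le n$ and $|z_1|<\dots<|z_J|\le5Jn$. Suppose that each $z_i$ ends with an irregular string $y_i$, and that for $i<j$ the prefix of $z_j$ of length $|z_i|$ does not end with $y_i$. Then there is a switch with $O(J^3\sqrt n\log^2n)$ states in which each $z_j$ takes exit $j$.*

**Proof** Each $y_i$ occurs $O(J\sqrt n)$ times in each $z_j$. For each occurrence ending at a position $e\ne|z_i|$, discard the $O(\log n)$ prime divisors of $e-|z_i|$. Some prime $\pi=O(J^3\sqrt n\log^2n)$ remains.

The switch leaves by exit $i$ as soon as the input read so far ends with $y_i$ and has length congruent to $|z_i|$ modulo $\pi$. Ties are broken arbitrarily. On $z_j$, the choice of $\pi$ permits exit $i$ only at position $|z_i|$. The hypothesis rules this out for $i<j$, so $z_j$ takes exit $j$.

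Call a suffix of the input a partial match if it is a nonempty proper prefix of some $y_i$ and starts at the residue required for exit $i$. The switch stores the current residue and the longest partial match, which together determine all shorter partial matches. When there is a partial match, both stored items are determined by $i$ and the length of the match. So $\pi+J\ell$ states suffice. ■

A *fork* is a triple $(q,c,b)$ such that $\delta(q,c)=q$, $1\le|c|\le n$, and $b$ is a symbol defined at $q$ that differs from the first symbol of $c$. Every state has *rank* at least $0$. A state has rank at least $r+1$ if it reaches a fork $(q,c,b)$ for which $\delta(q,b)$ has rank at least $r$.

A transition leaving a cycle gives a fork, and a branching component contains a fork that can be reused indefinitely. So $q_0$ has rank at least $r$ for every $r<d(\mathcal A)$.

**Lemma 11** *Let $2\le J\le n$, and let $p$ have rank at least $r\ge2$. There are a switch with $O(J^3\sqrt n\log^2n)$ states and strings $z_1,\dots,z_J\in L_p$ such that $z_j$ takes exit $j$ and $\delta(p,z_j)$ has rank at least $r-2$.*

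**Proof** An *approach* to a fork $(q,c,b)$ is a shortest string leading to $q$, followed by the shortest power of $c$ of length at least $\ell$. Its length is less than $3n$.

Take a fork witnessing the rank of $p$. Let $z$ be an approach to it from $p$, let $y$ be the last $\ell-1$ symbols of $z$, and let $a$ be the first symbol of $c$. Note that $y$ depends only on $c$.

If $yb$ is irregular, apply Lemma 10 to $z_j=zc^jb$. Its hypothesis holds because, for $i<j$, the string $z_j$ has the symbol $a$ at position $|z_i|$.

Otherwise $ya$ is irregular by (3). The state $\delta(q,b)$ reaches a fork $(q',c',b')$ for which $\delta(q',b')$ has rank at least $r-2$. Let $z'$ be an approach to it. By (3), we can choose a symbol $e$, either $b'$ or the first symbol of $c'$, so that $z'e$ ends with an irregular string. For either choice, $\delta(q',e)$ has rank at least $r-2$.

Lemma 10 gives a switch in which $za$ takes exit 1 and $zbz'e$ takes exit 2. From $\delta(p,za)$ the fork $(q,c,b)$ is reachable again, so the construction can be repeated. Chain $J$ such switches through their first exits, sending the first exit of the last switch to an arbitrary state. Their second exits are the required $J$ exits. ■

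**Theorem 12** *There is a constant $\gamma>0$ such that $|S|\ge J^h$ for all integers $J,h$ with*

$$2\le J\le n,\qquad 0\le 2h<d(\mathcal A),\qquad h\le\frac{\gamma\sqrt n}{J^3\log^2n}.$$

**Proof** Assume $h\ge1$ and fix $(j_1,\dots,j_h)\in\{1,\dots,J\}^h$. Apply Lemma 11 at $q_0$, then at the state reached by the string taking exit $j_1$, and so on, $h$ times. Connect exit $j_i$ of the $i$th switch to the next switch. Leave exit $j_h$ of the last switch undefined, and send all other exits to $\top$.

For small enough $\gamma$, this DFA has at most $n$ states. It rejects the concatenation of the chosen strings, which is in $L$. By (1), it rejects a string of $S$.

If two sequences first differ at position $i$, their DFAs have the same first $i$ switches. The strings that they reject leave the $i$th switch by different exits. So the $J^h$ DFAs reject pairwise disjoint sets, each of which meets $S$. ■

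### 4.3. Running times

**Corollary 13** *If $d(\mathcal A)=\infty$, then $n\log n=O(\log^3N)$. If $n$ exceeds an absolute constant and $N\le2^{n^{1/4}}$, then $d(\mathcal A)\le2+40\log N/\log n$.*

**Proof** For the first claim, take $J=2$. Theorem 12 gives $\sqrt n/\log^2n=O(\log N)$, and cubing gives the bound.

For the second, take $J=\lceil n^{1/20}\rceil$. For large $n$, the last condition of Theorem 12 allows every $h\le h_0=\lfloor n^{1/4}\rfloor+1$. Since $J^{h_0}>N$, we have $d(\mathcal A)\le2h_0$. If $d(\mathcal A)\ge1$, we may then take $h=\lfloor(d(\mathcal A)-1)/2\rfloor$, which gives $N\ge n^{(d(\mathcal A)-2)/40}$. ■

**Theorem 14** *Suppose that $S$ has a unique simplest $n$-conjecture $\mathcal A$.*

1. *It can be computed in time $2^{O(k\log^3N)}$, and in time $N^{O(k)}$ if $N\le2^{n^{1/4}}$.*
2. *If $|\mathcal A|<n$, it can be computed in time $N^{O(\log\log N)}$, and in time $N^{O(1)}$ if $N\le2^{n^{1/4}}$.*

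**Proof** Suppose that $N\le2^{n^{1/4}}$. Apart from finitely many inputs, $r=\lceil2+40\log N/\log n\rceil$ bounds the cycle depth, and $n^r=N^{O(1)}$. Theorems 8 and 6 give the two bounds for this range.

Otherwise $n<\log^4N$. Put $r=\lceil22\log N\rceil$, so that $n^r=N^{O(\log\log N)}$. Part 2 follows from Lemma 9 and Theorem 6.

For part 1, compare $n\log n$ with the bound in Corollary 13. If it is within the bound, enumerate all $(n+1)^{kn}=2^{O(k\log^3N)}$ transition tables and return the least conjecture. If not, $d(\mathcal A)$ is finite, and Lemma 9 and Theorem 8 apply. ■

Polynomial time and polynomial data are usually separate requirements (de la Higuera, 1997). Here the second implies the first.

**Corollary 15** *Let $\mathcal F$ be a family of minimal DFAs over a fixed alphabet. Its members have characteristic positive examples of polynomial size if and only if, with finitely many exceptions, $d(\mathcal A)$ is bounded and $s(\mathcal A)$ is polynomially bounded in $|\mathcal A|$. In that case, given $|\mathcal A|$, each member can be inferred in polynomial time from any of its characteristic sets.*

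**Proof** Necessity follows from Corollary 13 and from $s(\mathcal A)\le N^2$, which holds by Lemma 3. Conversely, for $n=|\mathcal A|$ the set $L\cap\Sigma^{\le n^2}$ satisfies (1), and it has polynomial size by (2). The last claim is Theorem 8 with constant $r$, using enumeration for the finitely many exceptional sizes. ■

## 5. Lower Bounds

Under standard assumptions, part 1 of Theorem 14 can be neither made polynomial nor freed from its dependence on $k$.

The randomized Exponential Time Hypothesis states that, for some $\varepsilon>0$, 3-SAT with $v$ variables has no randomized $O(2^{\varepsilon v})$ algorithm. Calabro et al. (2008) show that it implies the same statement for formulas promised to have at most one satisfying assignment. Our first construction uses a combination lock (Moore, 1956) and packs several variables into one transition, in the manner of Lokshtanov et al. (2018).

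**Theorem 16** *Under the randomized Exponential Time Hypothesis, a unique simplest $n$-conjecture over $\{a,b\}$ cannot be computed in time $N^{o(\log\log N)}$.*

**Proof** Take a 3-CNF formula with $v$ variables and at most one satisfying assignment. Let $m$ be the least power of two with $m\log m\ge v$, so that $m=O(v/\log v)$. Add variables fixed by unit clauses until there are $m\log m$. An assignment is then a function $f$ from $\{0,\dots,m-1\}$ to itself.

Let $z=a^{m+2}b\,a^{m+1}b\,a^mb$ and $n=|z|$. A *lock* has one state for each proper prefix of $z$. We name them, in order, $P_0,\dots,P_{m+2},T_0,\dots,T_{m+1},R_0,\dots,R_m$. In each state, the next symbol of $z$ leads to the next state, except that it is undefined in $R_m$. The other symbol takes a *back transition* to the same or an earlier state.

In the lock $\mathcal A_f$, the back transition from $R_i$ leads to $T_{f(i)}$ for $i<m$, and all others lead to $P_0$.

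Let $x_q$ be the prefix of $z$ reaching $q$, followed by the symbol of its back transition. Let $y_q$ be the suffix of $z$ that remains at $q$. In any lock, $y_q$ is rejected from $q$. It is accepted from earlier states, because it is too short to reach the undefined transition.

In $\mathcal A_f$, the string $y_q$ is also accepted from any later state $T_j$. To see this, let $a^eb$ be its first block. If $e\ne m+1-j$, this block causes a transition to $P_0$. Otherwise $q$ is some $P_i$, the block leads to $R_0$, and the following $a^{m+1}$ leads to $P_0$. In both cases fewer than $n$ symbols remain, and they are accepted from $P_0$.

The set $S$ consists of three groups of strings.

1. All strings of length $n$ except $z$.
2. All strings $x_qy_{q'}$ such that no $\mathcal A_f$ has a back transition from $q$ to $q'$.
3. For each clause, depending on $f(i_1),\dots,f(i_c)$ with $c\le3$, and for all values $j_1,\dots,j_c$ that falsify it, the string
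$$a^{m+2}b\,a^{m+1}b\;\prod_{t=1}^{c}\big(a^{i_t}b\,a^{m+1-j_t}b\big)\;a^mb.$$

Every $\mathcal A_f$ accepts the first two groups. From $R_0$, the string $a^iba^{m+1-j}b$ leads to $R_0$ if $f(i)=j$, and to $P_0$ otherwise. From $P_0$, every block $a^eb$ with $e\le m+1$ leads to $P_0$. So $\mathcal A_f$ accepts the third group exactly when $f$ satisfies the formula.

Conversely, let $\mathcal B$ be an $n$-conjecture with $L(\mathcal B)\ne\Sigma^*$. Its shortest rejected string has length at most $n$, so by the first group it is $z$. The $n$ proper prefixes of $z$ reach distinct states. Each remaining transition is defined and does not lead forward, since otherwise another string of length at most $n$ would be rejected. Thus $\mathcal B$ is a lock, and by the second group it is some $\mathcal A_f$.

The languages of the $n$-conjectures are therefore $\Sigma^*$ and $L(\mathcal A_f)$ for the satisfying assignment $f$, if there is one. The simplest conjecture is unique and decides satisfiability. Since $N=2^{\Theta(m)}$, time $N^{o(\log\log N)}$ would be $2^{o(v)}$. ■

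**Theorem 17** *If the alphabet is part of the input, computing a unique simplest 3-conjecture is NP-hard under randomized reductions.*

**Proof** By Valiant and Vazirani (1986), it suffices to decide CNF formulas with at most one satisfying assignment. Use the symbols $a,b,e$ and one symbol for each variable. For an assignment $\tau$, define $\mathcal A_\tau$ on the states $0,1,2$, with initial state $0$:

- $a$ swaps $0$ and $1$ and fixes $2$, while $b$ swaps $1$ and $2$ and fixes $0$;
- $e$ fixes $0$ and $1$ and is undefined in $2$;
- a variable $x$ fixes $0$ and $1$ and sends $2$ to $\tau(x)\in\{0,1\}$.

Put into $S$ every string of length at most 6 accepted by all $\mathcal A_\tau$. For each clause, add the string formed by $ab$, then $xb$ for each literal $\neg x$ and $axab$ for each literal $x$, and finally $e$. The block of a literal fixes $0$. It sends $2$ to $0$ if the literal is true, and fixes $2$ otherwise. So $\mathcal A_\tau$ accepts $S$ exactly when $\tau$ satisfies the formula.

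The strings $u_0=\epsilon$, $u_1=a$, $u_2=ab$ reach the three states. Put $y_0=abe$, $y_1=be$, $y_2=e$. In every $\mathcal A_\tau$, the string $y_j$ is rejected from state $j$ only, and $abe$ is the only rejected string of length at most 3.

Let $\mathcal B$ be a 3-conjecture with $L(\mathcal B)\ne\Sigma^*$. Its shortest rejected string is $abe$. So the strings $u_i$ reach its three states, which we number accordingly, and only $(2,e)$ is undefined. If a symbol $c$ leads from $i$ to $j$, then $\mathcal B$ rejects $u_icy_j$. Some $\mathcal A_\tau$ must also reject this string, and so has the same transition. Hence $\mathcal B$ is itself some $\mathcal A_\tau$. As before, the simplest conjecture is unique and decides satisfiability. ■

## 6. Checking Uniqueness

For cycle depth one and a fixed alphabet, Theorem 8 finds a unique solution in polynomial time. Certifying that it is unique is harder. The reduction encodes colors by long unary paths, as Dumitru et al. (2026) do for labeled samples.

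**Theorem 18** *Deciding whether $S$ is $|\mathcal A|$-characteristic for a minimal DFA $\mathcal A$ is coNP-complete. This holds over $\{a,b\}$, even if $d(\mathcal A)=1$ and $\mathcal A$ is known to be a simplest $|\mathcal A|$-conjecture.*

**Proof** A DFA violating (1) certifies a negative answer. For hardness, take a graph on the vertices $1,\dots,V$. Put $K=3V+3$ and $\beta_v=a^Kb^v$. Let $F$ contain the strings $\beta_1\cdots\beta_v$ for $0\le v\le V$, and the strings

$$\beta_1\cdots\beta_{v-1}\,a^eb^{v'}\,\beta_{v'+1}\cdots\beta_V\qquad(v\le v',\ 1\le e<2K)\tag{4}$$

for which $e\ne K$ or $\{v,v'\}$ is an edge. Put $m=|\mathrm{Pref}(F)|+2$ and $n=m+4K-1$.

For $t\ge1$, the minimal DFA $\mathcal A$ of $L=\mathrm{Pref}(Fa^+b\cup\{b^t\})$ has cycle depth one. It has $n_0+t$ states, where $n_0<m$ does not depend on $t$. Choose $t=n-n_0$, and set

$$w=\beta_1\cdots\beta_V\,a^mb,\qquad S=(L\cap\Sigma^{\le n^2})\setminus\{w\}.$$

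This set has polynomial size, and $|w|\le n^2$. An $n$-conjecture accepting $w$ accepts $L\cap\Sigma^{\le n^2}$, and hence $L$. So $S$ is characteristic exactly when no $n$-conjecture rejects $w$.

Suppose that an $n$-conjecture $\mathcal B$ rejects $w$. Let $p(v,i)$ be its state after $\beta_1\cdots\beta_{v-1}a^i$, where $1\le i\le K$ for $v\le V$, and $1\le i\le m$ for $v=V+1$. If two of these states coincide, deleting the factor between them from $w$ gives a shorter rejected string, which must lie outside $L$.

By the choice of $F$, the $m$ states $p(V+1,i)$ differ from each other and from the rest. Also, $p(v,i)=p(v',j)$ with $v,v'\le V$ requires that $i=j$ and that $v,v'$ be nonadjacent. The $K$ maps $v\mapsto p(v,i)$ are thus proper colorings with disjoint sets of colors. Since $n<m+4K$, one of them uses at most three colors.

Conversely, let $\kappa$ be a proper 3-coloring. For each color, take a path of $K+V$ states indexed by the nonempty prefixes of $a^Kb^V$. Add an initial state in which $a$ enters the path of $\kappa(1)$. From the state $a^Kb^v$ of color $\kappa(v)$, let $a$ enter the path of $\kappa(v+1)$ if $v<V$. If $v=V$, let it enter a path with states $a,\dots,a^m$, at the end of which $b$ is undefined. All other transitions lead to $\top$. There are $m+3(K+V)+2=n$ states.

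This DFA rejects $w$. Any string of $L$ that it rejects has the form $fa^mb$, where $f\in F$ is a product of blocks $\beta_v$ ending with $\beta_V$. If $f$ has the form (4), rejection requires $e=K$ and $\kappa(v)=\kappa(v')$, which is impossible for an edge. So $w$ is the only rejected string of $L$. We conclude that $S$ is characteristic exactly when the graph is not 3-colorable.

Finally, $\mathcal A$ is simplest. An $n$-conjecture with a strictly smaller language would reject $w$. It would have the $m$ states $p(V+1,i)$, in which $a$ is defined, and $t$ distinct states reached by $b,\dots,b^t$, in which $a$ is undefined. This is impossible because $m+t>n$. ■

## 7. Conclusions

Uniqueness changes the complexity of inference from positive examples. Over a fixed alphabet, a unique simplest conjecture can be found without a SAT solver in quasi-polynomial time. The time is polynomial unless the input is exponentially large in $n^{1/4}$. Over arbitrary alphabets, one unused state separates an NP-hard problem from an almost polynomial one. Checking uniqueness remains hard even where inference is polynomial.

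Two quantitative gaps remain. For fixed alphabets, the exact complexity lies between the conditional bound of Theorem 16 and $2^{O(\log^3N)}$. With a spare state, we do not know whether $N^{O(\log\log N)}$ can be made polynomial. We have also made no attempt to reduce the exponents to practical values.

## References

Dana Angluin. Inference of reversible languages. *Journal of the ACM*, 29(3):741–765, 1982.

Florent Avellaneda and Alexandre Petrenko. Inferring DFA without negative examples. In *International Conference on Grammatical Inference*, PMLR 93, pages 17–29, 2019.

Benjamin Bordais and Daniel Neider. Learning DFAs from positive examples only via word counting. arXiv:2511.08431, 2025.

Chris Calabro, Russell Impagliazzo, Valentine Kabanets, and Ramamohan Paturi. The complexity of Unique k-SAT: An isolation lemma for k-CNFs. *Journal of Computer and System Sciences*, 74(3):386–393, 2008.

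Colin de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

Radu Cosmin Dumitru, Ryo Yoshinaka, and Ayumi Shinohara. Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621, 2026.

Nathan J. Fine and Herbert S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114, 1965.

E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

Donald E. Knuth, James H. Morris, and Vaughan R. Pratt. Fast pattern matching in strings. *SIAM Journal on Computing*, 6(2):323–350, 1977.

Daniel Lokshtanov, Dániel Marx, and Saket Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47(3):675–702, 2018.

Edward F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

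John M. Robson. Separating strings with small automata. *Information Processing Letters*, 30(4):209–214, 1989.

Rajarshi Roy, Jean-Raphaël Gaglione, Nasim Baharisangari, Daniel Neider, Zhe Xu, and Ufuk Topcu. Learning interpretable temporal properties from positive examples only. In *AAAI Conference on Artificial Intelligence*, 2023.

Andrew Szilard, Sheng Yu, Kaizhong Zhang, and Jeffrey Shallit. Characterizing regular languages with polynomial densities. In *Mathematical Foundations of Computer Science*, pages 494–503. Springer, 1992.

Boris A. Trakhtenbrot and Ya. M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.

Leslie G. Valiant and Vijay V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
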